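# Stochastic ADMM without Check-Points or Gradient Tables: A Sharp Memory–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic ADMM with a hybrid gradient estimator draws independent samples, computes no full gradient and stores no gradient table. Its known linear rate stops at a noise floor. We ask whether any method with these restrictions can remove the floor on an average of $N$ functions. We prove that every algorithm with $S\ge\log_2N$ bits of memory and $T$ independent samples has expected squared KKT residual at least $(1-o(1))\sigma^2/(T+N)$ whenever $(T+N)S=o(N^2)$, where $\sigma^2$ bounds the gradient variance. This holds on one-dimensional strongly convex quadratics, even if each sample reveals its index and its entire function. The hybrid estimator attains the bound, including its constant. Conversely, $O(N^2/S+N\log N)$ samples suffice to form an exact gradient, which gives a stochastic ADMM with no noise floor. Hence, for $\log N\lesssim S\le N/\log N$, the optimal error on these quadratics changes from the Monte Carlo rate to exponential decay at $T=\Theta(N^2/S)$.

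## I. Introduction

Many learning problems combine an empirical loss with a structured regularizer. The alternating direction method of multipliers (ADMM) treats the two terms separately by writing the problem as

$$\min_{\mathbf x,\mathbf y}\ f(\mathbf x)+g(\mathbf y)\quad\text{s.t.}\quad A\mathbf x+B\mathbf y=\mathbf b,\qquad f=\frac1N\sum_{i=1}^Nf_i. \tag{1}$$

Here the $f_i$ are smooth, $g$ may be nonsmooth, and neither term has to be convex. For large $N$, one replaces $\nabla f$ by an estimate built from sampled components. This paper determines how the attainable accuracy depends on the memory available to the estimator.

### A. Motivation and Related Work

Variance-reduced versions of ADMM fall into three groups.

- SVRG-, SARAH- and SPIDER-ADMM [2]–[4] use *check-points*, at which they visit all $N$ components.
- SAGA-ADMM [2], [4] samples independently but keeps a *table* of $N$ gradients.
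- Methods based on the hybrid SARAH–SGD estimator [5] and its relatives [6], [7] use neither. They sample independently and keep a few vectors.

Zeng, Bai, Wang and Wang [1] propose AH-SADMM, a method of the third kind, and list the absence of check-points and tables among its advantages. They also ask whether the hybrid technique can yield linear convergence. Under an error bound, their Theorem 2 states a linear rate down to a floor of order $\sigma^2/M$, where $M$ is the batch size.

For an infinite population such a floor is statistically unavoidable. For a finite sum it is not, since $O(N\log N)$ samples contain every component with high probability. Any obstruction beyond that point must come from what the method can remember.

Classical finite-sum lower bounds such as [8] do not restrict memory. The memory lower bounds of [9], [10] are driven by the dimension rather than by $N$. Two other lines of work are closer to ours.

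Arjevani [11] proved that $\Omega(N^2)$ samples are needed for high accuracy if the sampled index is hidden; see also [12]. Implementations of stochastic ADMM do know the index.

Raz and Zhan [13] introduced the random-query model, in which a machine with $S$ bits sees independent labelled coordinates of a Boolean input. They proved time–space lower bounds for zero-error computation. Dinur [14] extended these to bounded error, showing that parity and majority need $TS=\widetilde\Omega(N^2)$. Applied directly to a mean of signs, the majority bound excludes a squared error of $o(N^{-2})$. It leaves open whether a method with little memory can improve on the sample mean, which is what variance reduction tries to do.

**Table I.** Finite-sum results under different access and memory restrictions.

| Result | Access | Memory | Conclusion |
|---|---|---|---|
| [2]–[4] | check-points | $O(1)$ vectors | vanishing variance |
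| SAGA-ADMM [2], [4] | i.i.d. | $N$ vectors | vanishing variance |
| [1] | i.i.d. | $O(1)$ vectors | linear rate down to $O(\sigma^2/M)$ |
| [11] | i.i.d., index hidden | unlimited | $\Omega(N^2)$ samples for high accuracy |
| [13], [14] | i.i.d. | $S$ bits | $\widetilde\Omega(N^2/S)$ samples for parity or majority |
| Theorem 1 | i.i.d. | $S$ bits | error $\ge(1-o(1))\sigma^2/T$ for $N\ll T\ll N^2/S$ |
| Theorem 2 | i.i.d. | $O(1)$ vectors and $S$ bits | exact gradient in $O(N^2/S+N\log N)$ samples |

### B. Contributions

We address two questions.

- *Can a method without check-points or a table exploit the finiteness of the sum to beat the rate $\sigma^2/T$?*
- *How many samples must it draw before linear convergence becomes possible?*

**A noise floor for all algorithms.** With $o(N^2/S)$ samples, no method improves even the leading constant of the Monte Carlo rate (Theorem 1). No linearity, unbiasedness or span condition is assumed.

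**A matching threshold.** An exact gradient can be assembled from $O(N^2/S+N\log N)$ independent samples (Theorem 2). This locates the transition on our test problems up to an absolute constant (Corollary 1).

**Optimality of the hybrid estimator.** Below the transition, the hybrid estimator with a shared sample attains the lower bound (Section V).

### C. Notations

The symbol $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letter $C$ denotes a positive absolute constant that may change between occurrences. Throughout, $N\ge2$.

## II. Preliminaries

**Definition 1 (KKT residual).** For $\mathbf w=(\mathbf x,\mathbf y,\boldsymbol\lambda)$, let

$$\mathcal R(\mathbf w)=\|\nabla f(\mathbf x)-A^\top\boldsymbol\lambda\|^2+\operatorname{dist}^2(B^\top\boldsymbol\lambda,\partial g(\mathbf y))+\|A\mathbf x+B\mathbf y-\mathbf b\|^2 .$$

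An $\epsilon$-stationary point in the sense of [1] has each term at most $\epsilon$ in expectation. Our lower bounds hold for the first term alone.

**Definition 2 ($S$-bit sampling method).** Let $i_1,\dots,i_T$ be independent and uniform on $\{1,\dots,N\}$. The method keeps a state $Z_t\in\{0,1\}^S$ and updates it by

$$Z_t=\Phi_t(Z_{t-1},i_t,f_{i_t}).$$

It returns $\mathbf w=\Psi(Z_T)$. The initial state and the maps $\Phi_t,\Psi$ are arbitrary. They may depend on $N,T,A,B,\mathbf b,g$, on the problem class, and on an unlimited independent random tape.

The method may thus evaluate a sampled function at any number of points and perform any computation. Only the information carried from one sample to the next is counted. In finite precision, SADMM and AH-SADMM [1] and the methods of [5]–[7] are of this form, with $S$ equal to the size of a few vectors. An independent mini-batch is processed one sample at a time.

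**Definition 3 (Test family).** Fix $\sigma>0$. For $a\in\{-1,1\}^N$, consider

$$\min_{x,y\in\mathbb R}\ \frac1N\sum_{i=1}^N\frac12(x-\sigma a_i)^2\quad\text{s.t.}\quad x-y=0. \tag{2}$$

These problems satisfy Assumptions 1 and 2 of [1]. The components are $1$-smooth and $1$-strongly convex, the gradient variance is at most $\sigma^2$, $A=1$, and $g=0$. The gradient of the augmented Lagrangian is a nonsingular affine map, so the stationary point is unique and the error bound holds globally.

Writing $\Sigma=\sum_ia_i$ and $\phi=N(x-\lambda)/\sigma$, we have

$$\mathcal R(\mathbf w)\ge|\nabla f(x)-\lambda|^2=\frac{\sigma^2}{N^2}(\Sigma-\phi)^2. \tag{3}$$

## III. Stochastic ADMM with Collected Gradients

### A. Collecting the Gradient

An exact gradient can be formed from independent samples if each component is added exactly once. The method therefore has to remember which components are still pending.

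Collecting one block of indices at a time with a bitmap is the natural strategy for the memory-bounded coupon collector of [13]. It loses a logarithmic factor while waiting for the last members of each block. We avoid this loss by opening a new block once the bound on every older block has been halved. The older blocks are then sparse and cheap to store.

Let $H\le N$ be a power of two. Split $\{1,\dots,N\}$ into blocks $I_1,\dots,I_{\lceil N/H\rceil}$ of size at most $H$, and let all later blocks be empty. Put

$$J=\lceil N/H\rceil+\log_2H .$$

### B. The Updates of $\mathbf y$, $\mathbf x$ and $\boldsymbol\lambda$

We use the linearized updates of [1], with augmented Lagrangian

$$\mathcal L_\beta=f(\mathbf x)+g(\mathbf y)-\boldsymbol\lambda^\top(A\mathbf x+B\mathbf y-\mathbf b)+\tfrac\beta2\|A\mathbf x+B\mathbf y-\mathbf b\|^2 .$$

**Algorithm 1.** Given $\beta>0$, $s\in(0,2)$, proximal matrices $\mathcal D_x,\mathcal D_y$ and $\mathbf w^0$, repeat for $k=0,1,\dots$:

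1. Set $\mathbf v=0$ and $\mathcal P=\emptyset$.
2. For each stage $u=1,\dots,J$, add $I_u$ to $\mathcal P$ and draw samples until $|\mathcal P\cap I_l|\le H2^{l-u-1}$ for all $l\le u$. Whenever a drawn index $i$ lies in $\mathcal P$, remove it and add $\nabla f_i(\mathbf x^k)/N$ to $\mathbf v$.
3. $\mathbf y^{k+1}\in\arg\min_{\mathbf y}\ \mathcal L_\beta(\mathbf x^k,\mathbf y,\boldsymbol\lambda^k)+\frac\beta2\|\mathbf y-\mathbf y^k\|^2_{\mathcal D_y}$.
4. $\mathbf x^{k+1}=\arg\min_{\mathbf x}\ \langle\mathbf v,\mathbf x\rangle+\frac\beta2\|A\mathbf x+B\mathbf y^{k+1}-\mathbf b-\boldsymbol\lambda^k/\beta\|^2+\frac\beta2\|\mathbf x-\mathbf x^k\|^2_{\mathcal D_x}$.
5. $\boldsymbol\lambda^{k+1}=\boldsymbol\lambda^k-s\beta(A\mathbf x^{k+1}+B\mathbf y^{k+1}-\mathbf b)$.

## IV. Convergence Analysis

The proofs are given in the Supplementary.

### A. The Sublinear Regime

**Theorem 1.** *Let $S\ge\log_2N$ and $T\ge1$, and draw $a$ uniformly from $\{-1,1\}^N$. Every $S$-bit sampling method applied to (2) satisfies*

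$$\mathbb E\,\mathcal R(\mathbf w)\ \ge\ \left[1-C\left(\frac{(T+N)S}{N^2}\right)^{1/5}\right]\frac{\sigma^2}{T+N}. \tag{4}$$

*In particular, (4) holds for at least one fixed $a$.*

**Remark 1 (Proof idea).** We compare the actual run with a run in which component $j$ is never drawn. The second run is independent of $a_j$. Let $L_j$ be the likelihood ratio between the two runs, and let $\chi_j$ be a cutoff that does not depend on $a_j$. The variable

$$W=\sum_ja_j\chi_jL_j$$

then satisfies $\mathbb E[(\Sigma-\phi)W]\approx N$. By Cauchy–Schwarz, it remains to prove $\mathbb EW^2\le(1+o(1))(T+N)$.

The difficulty lies in the $N(N-1)$ cross terms. Their first-order part is the negative of an off-diagonal covariance form, so positive semidefiniteness bounds it by diagonal terms. The second-order part becomes small once we reveal whether a few randomly chosen indices were drawn.

The Cauchy–Schwarz step follows the pattern of the van Trees inequality [15], and the trace bound in Lemma 1 is analogous to bounds on quantized Fisher information [16]. Revealing random coordinates to reduce correlations is the pinning technique of Montanari [17] and Raghavendra and Tan [18].

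### B. Linear Convergence Rate

**Theorem 2.** *Let $k(T)$ be the number of iterations that Algorithm 1 completes within $T$ samples.*

*(i) Step 2 ends with $\mathbf v=\nabla f(\mathbf x^k)$. Besides $\mathbf w^k$ and $\mathbf v$, it uses $5H+O(\log N)$ bits.*

*(ii) For every $k\ge0$, $\ \mathbb P(k(T)<k)\le\exp\big(2kJ-T/(4N)\big)$.*

*(iii) Suppose that steps 3–5 with exact gradients give $\mathcal R(\mathbf w^k)\le C_1\varrho^k$ for all $k\ge 0$, where $\varrho\in(0,1)$. Then*

$$\mathbb E\,\mathcal R(\mathbf w^{k(T)})\le C_1\left(\varrho^{\lfloor T/(16NJ)\rfloor}+e^{-T/(8N)}\right).$$

Part (iii) needs no convexity. Linear rates for exact gradients under error bound conditions are given in [19] and in the noiseless case of [1, Theorem 2]. With $H$ of order $S\le N$, an iteration costs $O(N^2/S+N\log N)$ samples.

**Remark 2 (Precision).** On (2), the accumulator can be stored as an integer. More generally, suppose that $\nabla f$ is Lipschitz, the exact iterates converge R-linearly, and steps 3–5 are Lipschitz in $(\mathbf w,\mathbf v)$. The last condition holds for weakly convex $g$ with sufficiently large proximal matrices. Rounding errors then grow at most geometrically over the $O(\log(1/\epsilon))$ iterations required. Words of $O(\log(N/\epsilon))$ bits therefore reproduce the iterates to accuracy $\epsilon$, with problem-dependent constants.

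## V. Optimality of the Hybrid Estimator

With a shared sample, the hybrid estimator is

$$v_t=\alpha_{t-1}\big(v_{t-1}+\nabla f_{i_t}(x_t)-\nabla f_{i_t}(x_{t-1})\big)+(1-\alpha_{t-1})\nabla f_{i_t}(x_t).$$

On (2), whatever the points $x_t$ are, it satisfies

$$x_t-v_t=\alpha_{t-1}(x_{t-1}-v_{t-1})+(1-\alpha_{t-1})\sigma a_{i_t}.$$

Return $\mathbf w=(x_T-v_T,\ x_T-v_T,\ 0)$. The schedule $\alpha_{t-1}=1-1/t$ of [7] makes $x_T-v_T$ the sample mean. Hence $\mathbb E\mathcal R\le\sigma^2/T$ for every $a$.

The schedule $\alpha_{t-1}=1-1/(t+N)$, with $v_0=x_0$, gives $x_T-v_T=\sigma\sum_ta_{i_t}/(T+N)$. For uniform $a$, adding the variance and the squared bias yields

$$\mathbb E\mathcal R\le\frac{\sigma^2T+\sigma^2N}{(T+N)^2}=\frac{\sigma^2}{T+N},$$

which matches (4). Both outputs are determined by one integer in $[-T,T]$.

Let $\mathcal E(N,S,T)$ be the infimum, over all $S$-bit sampling methods, of the worst-case value of $\mathbb E\mathcal R$ on (2).

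**Corollary 1.** *There is an absolute constant $C$ such that the following hold for $C\log N\le S\le N/\log N$.*

*(i) If $T/N\to\infty$ and $TS/N^2\to0$, then $\mathcal E(N,S,T)=(1+o(1))\,\sigma^2/T$.*

*(ii) If $T\ge CN^2/S$, then*

$$\frac{\sigma^2}{N}\Big(1-\frac1N\Big)^T\le\mathcal E(N,S,T)\le\sigma^2e^{-T/(8N)} .$$

*The left inequality holds for every $T$, even with unlimited memory.*

*(iii) For $0<\epsilon\le\sigma^2/(4N)$, the least $T$ with $\mathcal E(N,S,T)\le\epsilon$ is*

$$\Theta\left(\min\left\{\frac{\sigma^2}{\epsilon},\ \frac{N^2}{S}+N\log\frac{\sigma^2}{\epsilon}\right\}\right).$$

## VI. Conclusion

A method that samples independently and keeps $S$ bits cannot improve on averaging until it has drawn about $N^2/S$ samples, even under a global error bound. Up to that point, the noise floor of hybrid stochastic ADMM is a property of the whole class of methods. Beyond it, the floor can be removed without a gradient table.

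The lower bound concerns the onset of linear convergence. It does not show that $N^2/S$ samples are needed for every further digit on general instances of (1), and that question remains open.

## VII. Supplementary

### A. Windows and Deleted Components

Sections A–E prove Theorem 1. Since (4) is an average over $a$, we may fix the random tape and assume that the method is deterministic. Put

$$\bar T=T+N,\qquad\delta=\Big(\frac{\bar TS}{N^2}\Big)^{1/5},\qquad p=\Big\lceil\frac S{\delta^2}\Big\rceil,\qquad m=\Big\lceil\frac{T+\delta\bar T}{\delta N}\Big\rceil .$$

By enlarging $C$ in (4), we may assume that $\delta$ is below any fixed positive constant, and in particular that $\delta\le1/4$. Then

$$T+\delta\bar T\le\delta Nm\le T+2\delta\bar T\le2\bar T,\qquad S\le p\le mp\le4\delta^2N\le N/4. \tag{5}$$

**Poisson windows.** Supply the samples in $m$ independent windows, each containing a Poisson$(\delta N)$ number of uniform indices. The method processes the first $T$ samples and ignores the rest. Let $Y_r$ be its state after window $r$, together with the number of samples processed. Since $T+1\le N^2\le4^S$, the variable $Y_r$ takes at most $2^{3S}$ values.

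If fewer than $T$ samples arrive, set $\phi=0$. This event is independent of $a$. By (5) and the Poisson Chernoff bound, its probability is at most $\exp(-\delta^2\bar T/4)$. As $\delta^5\ge1/N\ge1/\bar T$, this is at most $C/\bar T$. The modification thus increases $\mathbb E(\Sigma-\phi)^2$ by at most $CN/\bar T\le C\delta N^2/\bar T$.

By (3), it suffices to prove that every function $\phi$ of $Y_m$ satisfies

$$\mathbb E(\Sigma-\phi)^2\ge(1-C\delta)N^2/\bar T. \tag{6}$$

**The transcript.** Let $U_{r,j}$ be the indicator that $j$ does not occur in window $r$. These indicators are independent and have mean $e^{-\delta}$.

Independently for each window, choose an integer uniformly from $\{0,\dots,p-1\}$, and let $\Gamma_r$ be a uniform subset of $\{1,\dots,N\}$ of that size. Define

$$\Pi_r=\big(Y_r,\ \Gamma_r,\ (U_{r,j})_{j\in\Gamma_r}\big),\qquad\Pi=(\Pi_1,\dots,\Pi_m).$$

**Deletion.** We also allow $a_j=0$, meaning that every occurrence of $j$ is removed from the stream, so that $U_{r,j}=1$. Write $a^j$ for $a$ with its $j$-th entry set to zero, and define $a^{jk}$ likewise.

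Let $P_a$ be the law of $\Pi$, and let $\mathbb E_a$ be the corresponding expectation. The symbol $\mathbb E$ also averages over uniform signs $a$. Under $P_a$, the transcript is a finite Markov chain. Let $K_r(a)$ be its $r$-th transition probability, evaluated along a given transcript.

Conditioning a Poisson window on $U_{r,j}=1$ has the same effect as deleting $j$. Hence

$$K_r(a^j)\le e^\delta K_r(a)\qquad\text{for all }a\in\{-1,0,1\}^N. \tag{7}$$

For a sign vector $a$ and $j\ne k$, Bayes' formula gives

$$\begin{aligned}\rho_{r,j}&:=\frac{K_r(a^j)}{K_r(a)}=e^{\delta}\,\mathbb E_a[U_{r,j}\mid\Pi_1,\dots,\Pi_r],\\ \rho_{r,jk}&:=\frac{K_r(a^{jk})}{K_r(a)}=e^{2\delta}\,\mathbb E_a[U_{r,j}U_{r,k}\mid\Pi_1,\dots,\Pi_r].\end{aligned} \tag{8}$$

The products $L_j=\prod_r\rho_{r,j}$ and $L_{jk}=\prod_r\rho_{r,jk}$ are the densities of $P_{a^j}$ and $P_{a^{jk}}$ with respect to $P_a$. Partial products give the densities up to any stopping time. Finally, set

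$$c_{r,jk}=\rho_{r,jk}-\rho_{r,j}\rho_{r,k},\qquad h_{r,jk}=\big(\sqrt{\rho_{r,jk}}-\sqrt{\rho_{r,j}\rho_{r,k}}\big)^2 .$$

### B. Estimates for One Window

Let $\mathbb E_{r-1}$ denote expectation given $a,\Pi_1,\dots,\Pi_{r-1}$. By (8), $\mathbb E_{r-1}\rho_{r,j}=\mathbb E_{r-1}\rho_{r,jk}=1$. Let $V_r$ be the covariance matrix of $(\rho_{r,j})_j$ under this conditioning.

**Lemma 1.** *For every $r$, the following hold.*

*(a) $0\preceq V_r\preceq(e^\delta-1)\mathrm{Id}$ and $\operatorname{tr}V_r\le Cp$.*

*(b) $\sum_{j\ne k}\mathbb E_{r-1}h_{r,jk}\le CNS/p$.*

*(c) On every transcript of positive $P_a$-probability, and for every $u\in\mathbb R^N$,*

$$-\sum_{j\ne k}u_ju_kc_{r,jk}\le\sum_ju_j^2\rho_{r,j}(e^\delta-\rho_{r,j}).$$

*Proof.* Condition on $a,\Pi_1,\dots,\Pi_{r-1}$, and abbreviate $U=(U_{r,j})_j$ and $Y=Y_r$.

(a) The vector $(\rho_{r,j})_j$ is a conditional expectation of $e^\delta U$, whose covariance is $(e^\delta-1)\mathrm{Id}$. This gives the first claim. Pinsker's inequality and the independence of the $U_j$ give

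$$\operatorname{tr}V_r\le C\sum_jI(U_j;\Pi_r)\le C\,I(U;\Pi_r)\le C(3S+p)\le Cp .$$

Here we used that $\Gamma_r$ is independent of $U$.

(b) Squared Hellinger distance is at most relative entropy. Apply this to the joint law of $(U_j,U_k)$ given $\Pi_r$ and to the product of its marginals. Keeping only the outcome $(1,1)$ gives

$$\mathbb E_{r-1}h_{r,jk}\le e^{2\delta}I(U_j;U_k\mid\Pi_r).$$

For a uniform permutation $\pi$ and $0\le l<N$, put

$$b_l=\mathbb E_\pi\, I\big(U_{\pi(l+1)};\,Y,U_{\pi(1)},\dots,U_{\pi(l)}\big).$$

Independence and the chain rule give $\sum_lb_l=I(U;Y)\le3S$. The chain rule and the symmetry of $\pi$ also give

$$b_{l+1}-b_l=\mathbb E_\pi\, I\big(U_{\pi(l+1)};U_{\pi(l+2)}\mid Y,U_{\pi(1)},\dots,U_{\pi(l)}\big)\ge0 .$$

Thus $b_p\le3S/(N-p)\le4S/N$. The set $\Gamma_r$ is independent of $(U,Y)$, and pairs that meet $\Gamma_r$ contribute nothing. Therefore

$$\sum_{j\ne k}I(U_j;U_k\mid\Pi_r)=\frac1p\sum_{l=0}^{p-1}(N-l)(N-l-1)(b_{l+1}-b_l)\le\frac{4NS}p .$$

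(c) Given $\Pi_r$, the covariance matrix of $e^\delta U$ has off-diagonal entries $c_{r,jk}$ and diagonal entries $\rho_{r,j}(e^\delta-\rho_{r,j})$. This matrix is positive semidefinite. ∎

Part (c) holds pointwise, so $u$ may depend on the entire transcript.

### C. Truncating the Likelihood Ratios

For a real sequence $x=(x_1,\dots,x_m)$, define the seminorms

$$\nu_r(x)=\max_{t\le r}|x_1+\dots+x_t|+\Big(\sum_{t\le r}x_t^2\Big)^{1/2},\qquad\nu_0=0,\qquad\nu=\nu_m .$$

They satisfy $\nu_{r-1}(x)\le\nu_r(x)\le\nu_{r-1}(x)+2|x_r|$. With functions applied entrywise, we use three facts.

**(N1)** If $\nu_r(x)\le1/2$, then

$$\nu_r(\log(1+x))\le2\nu_r(x),\qquad\Big|\prod_{t\le r}(1+x_t)-1-\sum_{t\le r}x_t\Big|\le C\nu_r(x)^2 .$$

The first bound follows from $|\log(1+x_t)-x_t|\le x_t^2$. The second then follows from $|e^z-1-z|\le z^2$ for $|z|\le1$.

**(N2)** If $\nu_r(y)\le4$, then $\nu_r(xe^{-y})\le C_0\nu_r(x)$, where $C_0=1+8e^4$. Indeed, $\nu_r(x(e^{-y}-1))\le2e^4\sum_{t\le r}|x_ty_t|$, and Cauchy–Schwarz applies.

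**(N3)** If $x$ is adapted to the transcript, then

$$\mathbb E_a\nu(x)^2\le C\,\mathbb E_a\sum_r\big(x_r^2+m(\mathbb E_{r-1}x_r)^2\big).$$

This is Doob's inequality for the martingale part and Cauchy–Schwarz for the predictable part.

Put $\ell_j=(\log\rho_{r,j})_{r\le m}$. If $K_r(a^j)=0$ for some $r$, set $\nu(\ell_j)=\infty$. Otherwise (7) shows that $\ell_j$ is finite for both values of $a_j$.

Let $\chi(t)=\min\{1,\max\{0,2-2t\}\}$, and define

$$\chi_j=\chi\Big(\max_{a_j=\pm1}\nu(\ell_j)\Big),\qquad X_j=a_j\chi_jL_j,\qquad W=\sum_jX_j .$$

The maximum is taken with the transcript and the other signs held fixed. Thus $\chi_j$ does not depend on $a_j$. Moreover, $\chi_j\ne0$ implies $\nu(\ell_j)\le1$ for both values of $a_j$.

**Lemma 2.** *We have*

$$\sum_j\mathbb E\min\{1,\nu(\ell_j)\}\le C\delta N,\qquad\mathbb E[(\Sigma-\phi)W]\ge(1-C\delta^2)N .$$

*Proof.* Let $G_j=\nu\big((\rho_{r,j}-1)_r\big)$. By (N3), Lemma 1(a) and (5),

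$$\sum_j\mathbb E_aG_j^2\le Cmp\le C\delta^2N. \tag{9}$$

If $G_j\le1/4$, then (N1) gives $\nu(\ell_j)\le2G_j\le1/2$. Hence $\min\{1,\nu(\ell_j)\}\le4G_j$ in all cases. The first claim follows from (9) and Cauchy–Schwarz.

For the second claim, change measure from $P_a$ to $P_{a^j}$. This law, the cutoff $\chi_j$ and the function $\phi$ of the transcript do not depend on $a_j$. Averaging over that sign gives

$$\mathbb E[(\Sigma-\phi)X_j]=2^{-N}\sum_a\mathbb E_{a^j}\big[a_j(\Sigma-\phi)\chi_j\big]=2^{-N}\sum_a\mathbb E_{a^j}\chi_j .$$

Consider the first $t$ with $\nu_t\big((\rho_{r,j}-1)_r\big)>1/4$. By (N1) and (8), $\prod_{r\le t}\rho_{r,j}\le e^{1/2+\delta}\le e$. Changing measure at this stopping time yields

$$P_{a^j}(G_j>1/4)\le e\,P_a(G_j>1/4)\le16e\,\mathbb E_aG_j^2 .$$

Under $P_{a^j}$, we have $\chi_j=1$ unless $G_j>1/4$ for one of the two values of $a_j$. A union bound and (9) complete the proof. ∎

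### D. Correlations between Two Components

On the event $\chi_j\chi_k\ne0$, define $\hat c_{r,jk}=c_{r,jk}/(\rho_{r,j}\rho_{r,k})$. Expressions containing the factor $X_jX_k$ are set to zero outside this event.

**Lemma 3.** *For $j\ne k$,*

$$\Big|\mathbb E\Big[X_jX_k\Big(1+\sum_r\hat c_{r,jk}\Big)\Big]\Big|\le C\,\mathbb E\sum_r\big(h_{r,jk}+mV_{r,jk}^2\big).$$

*Proof.* Fix all signs except $a_j$ and $a_k$, and call the four choices of $(a_j,a_k)$ *corners*. Drop the subscript $jk$ from $c,\hat c,h$. The law $Q=P_{a^{jk}}$ is the same at every corner.

Let $\mathcal B$ be the sum over the corners of $\mathbb E_a\sum_r(h_r+mV_{r,jk}^2)$. It suffices to show that the sum over the corners of $\mathbb E_a[X_jX_k(1+\sum_r\hat c_r)]$ has absolute value at most $C\mathcal B$.

Since $c_r^2\le4e^{2\delta}h_r$ and $\mathbb E_{r-1}c_r=-V_{r,jk}$, fact (N3) gives

$$\mathbb E_a\nu(c)^2\le C\mathcal B\qquad\text{at every corner.} \tag{10}$$

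*Step 1: comparing the corners.* On a transcript of positive $Q$-probability, (7) shows that $\rho_{r,j}$, $\rho_{r,k}$ and $\rho_{r,jk}$ are positive at every corner. On such transcripts we define $\hat c_r$ by the same formula, and put

$$D_r=\log(1+\hat c_r)=\log\frac{K_r(a^{jk})K_r(a)}{K_r(a^j)K_r(a^k)},\qquad\Delta_r=\max_{\text{corners}}\nu_r(D).$$

The sum $D_r+\log\rho_{r,j}=\log\big(K_r(a^{jk})/K_r(a^k)\big)$ does not depend on $a_k$. Changing $a_k$ therefore changes $\nu_r(\ell_j)$ by at most $2\Delta_r$. The same holds with $j$ and $k$ exchanged.

Write $\chi_j^\pm$ for $\chi_j$ at $a_k=\pm1$, and $\chi_k^\pm$ for $\chi_k$ at $a_j=\pm1$. Since $\chi$ is $2$-Lipschitz,

$$|\chi_j^+-\chi_j^-|\le4\Delta_m,\qquad|\chi_k^+-\chi_k^-|\le4\Delta_m. \tag{11}$$

Let $\mathcal A$ be the set of transcripts of positive $Q$-probability for which $\chi_j\chi_k\ne0$ at some corner. On $\mathcal A$,

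$$\max\{\nu_r(\ell_j),\nu_r(\ell_k)\}\le1+2\Delta_r\qquad\text{at every corner.} \tag{12}$$

*Step 2: a stopping time.* Put $\theta=1/(8C_0)$. Let $\tau$ be the first $r$ at which some corner has $\nu_r(c)>\theta$ or $|D_r|>1/8$. Set $\tau=m+1$ if there is no such $r$. We claim that, on $\mathcal A$,

$$\Delta_r\le2C_0\max_{\text{corners}}\nu_r(c)\le\tfrac14\qquad\text{for }r<\tau. \tag{13}$$

This holds at $r=0$. If it holds at $r-1$ and $r<\tau$, then $\Delta_r\le\Delta_{r-1}+1/4\le1/2$. By (12), $\nu_r(\ell_j+\ell_k)\le4$. Fact (N2) gives $\nu_r(\hat c)\le C_0\nu_r(c)\le1/8$, and (N1) then gives (13).

Now $\log\rho_{r,jk}=\log\rho_{r,j}+\log\rho_{r,k}+D_r$, and each $\rho_{r,jk}$ is at most $e^{2\delta}$. Hence (12) and (13) imply that, on $\mathcal A$ and at every corner,

$$\prod_{t\le r}\rho_{t,jk}\le e^5\qquad\text{for }r\le\min\{\tau,m\}. \tag{14}$$

We next bound the probability of stopping. Fix a corner, and let $\tau'$ be the first time at which $\nu_r(c)>\theta$ at this corner. A change of measure at $\tau'$ and (10) give

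$$Q\Big(\tau'\le m,\ \prod_{t\le\tau'}\rho_{t,jk}\le e^5\Big)\le e^5P_a(\nu(c)>\theta)\le C\mathcal B .$$

If $|D_r|>1/8$, then $h_r=\rho_{r,jk}(1-e^{-D_r/2})^2\ge\rho_{r,jk}/C$. A change of measure at time $r$ therefore gives

$$Q\Big(|D_r|>\tfrac18,\ \prod_{t<r}\rho_{t,jk}\le e^5\Big)\le C\,\mathbb E_ah_r .$$

By (14), these events, taken over all corners and all $r$, cover $\mathcal A\cap\{\tau\le m\}$. Thus

$$Q(\mathcal A\cap\{\tau\le m\})\le C\mathcal B. \tag{15}$$

*Step 3: cancellation under double deletion.* Since $\chi_j$ does not depend on $a_j$ and $\chi_k$ does not depend on $a_k$,

$$\sum_{\text{corners}}\mathbb E_a[a_ja_k\chi_j\chi_kL_{jk}]=\mathbb E_Q\big[(\chi_j^+-\chi_j^-)(\chi_k^+-\chi_k^-)\big]. \tag{16}$$

The integrand on the right vanishes outside $\mathcal A$ and has absolute value at most one. By (15), the event $\mathcal A\cap\{\tau\le m\}$ contributes at most $C\mathcal B$.

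On $\mathcal A\cap\{\tau>m\}$, (11) and (13) bound the absolute value of the integrand by $C\sum_{\text{corners}}\nu(c)^2$. On this event, (14) shows that $Q$ has density at most $e^5$ with respect to the law at each corner. By (10), the absolute value of (16) is at most $C\mathcal B$.

*Step 4: linearization.* Fix a corner, and work under $P_a$ on the event $\chi_j\chi_k\ne0$. There,

$$L_jL_k\le e^2,\qquad\nu(\hat c)\le C_0\nu(c),\qquad L_{jk}=L_jL_k\prod_r(1+\hat c_r).$$

If $\nu(c)\le\theta$, apply (N1) to $\hat c$. If $\nu(c)>\theta$, use $1+|\sum_r\hat c_r|\le C\nu(c)^2$. Together these give

$$\Big|L_{jk}-L_jL_k\Big(1+\sum_r\hat c_r\Big)\Big|\le C\nu(c)^2+L_{jk}\mathbf 1_{\{\nu(c)>\theta\}} .$$

Multiply by $\chi_j\chi_k$ and take expectations. The first term contributes at most $C\mathcal B$ by (10). The second contributes at most $Q(\mathcal A\cap\{\tau\le m\})\le C\mathcal B$. Combining this with Step 3 proves the lemma. ∎

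### E. Proof of Theorem 1

Set $u_{r,j}=X_j/\rho_{r,j}$ if $\chi_j\ne0$, and $u_{r,j}=0$ otherwise. For $j\ne k$,

$$X_jX_k=X_jX_k\Big(1+\sum_r\hat c_{r,jk}\Big)-\sum_ru_{r,j}u_{r,k}c_{r,jk}.$$

Sum over $j\neq k$, and apply Lemma 3 to the first term and Lemma 1(c) to the second. This gives

$$\mathbb EW^2\le\sum_j\mathbb E\Big[X_j^2\Big(1+\sum_r\Big(\frac{e^\delta}{\rho_{r,j}}-1\Big)\Big)\Big]+C\,\mathbb E\sum_r\sum_{j\ne k}\big(h_{r,jk}+mV_{r,jk}^2\big), \tag{17}$$

where the $j$-th integrand in the first sum is zero if $\chi_j=0$.

By Lemma 1(a), $\sum_{j,k}V_{r,jk}^2\le(e^\delta-1)\operatorname{tr}V_r\le C\delta p$. With Lemma 1(b) and (5), the second term of (17) is at most

$$C\Big(\frac{mNS}p+m^2\delta p\Big)\le C\delta\bar T .$$

For the first term, suppose that $\chi_j\ne0$, so that $\nu(\ell_j)\le1$. Then $X_j^2\le e^{2\nu(\ell_j)}\le1+C\nu(\ell_j)$. Since $e^{-z}-1\le-z+z^2$ for $|z|\le1$, we also have

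$$\sum_r\Big(\frac{e^\delta}{\rho_{r,j}}-1\Big)\le m(e^\delta-1)+2e^\delta\nu(\ell_j).$$

By Lemma 2 and (5), the first term of (17) is therefore at most

$$\big(1+m(e^\delta-1)\big)(1+C\delta)N\le(1+C\delta)\bar T .$$

Thus $\mathbb EW^2\le(1+C\delta)\bar T$. Lemma 2 and Cauchy–Schwarz now yield

$$\mathbb E(\Sigma-\phi)^2\ge\frac{\big(\mathbb E[(\Sigma-\phi)W]\big)^2}{\mathbb EW^2}\ge(1-C\delta)\frac{N^2}{\bar T}.$$

This is (6), and Theorem 1 follows. ∎

### F. Proof of Theorem 2

(i) No member of $I_l$ is pending after stage $l+\log_2H$. Hence each component has been added exactly once by the end of stage $J$.

During stage $u$, block $I_{u-i}$ has at most $H2^{-i}$ pending members for $0\le i\le\log_2H$, and no other block has any. A set of size $H$ has at most $(eH/d)^d$ subsets of size at most $d$. Given $u$, the binary logarithm of the number of possible sets $\mathcal P$ is therefore at most

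$$\sum_{i\ge0}H2^{-i}\log_2(e2^i)<5H .$$

Storing $u$ takes $O(\log N)$ further bits.

(ii) Condition on the history before a stage, and let $\Lambda$ be the number of samples drawn in that stage. Consider a block with at most $d=H2^{-i}$ pending members. If more than $d/2$ remain after $t$ draws, then one of at most $2^d$ sets of size greater than $d/2$ has been missed entirely. This has probability at most $(2e^{-t/(2N)})^d$.

Summing over $d=1,2,4,\dots,H$ gives

$$\mathbb P(\Lambda>t)\le4e^{-t/(2N)},$$

the bound being trivial when its right side exceeds one. Summation of this tail yields

$$\mathbb Ee^{\Lambda/(4N)}\le1+4e^{1/(4N)}\le e^2 .$$

The first $k$ iterations consist of $kJ$ stages. Iterated conditioning and Markov's inequality prove (ii).

(iii) Put $k=\lfloor T/(16NJ)\rfloor$. By (ii), $\mathbb P(k(T)<k)\le e^{-T/(8N)}$. By (i), the residual is at most $C_1\varrho^k$ outside this event and at most $C_1$ on it. ∎

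### G. Proof of Corollary 1

(i) The lower bound is Theorem 1. The upper bound is attained by the sample mean, which needs $O(\log N)$ bits when $T=O(N^2)$.

(ii) Given all the samples, the unseen signs are independent and uniform. Their expected number is $N(1-1/N)^T$, so (3) gives the lower bound.

For the upper bound, let $H$ be the largest power of two not exceeding $S/10$. Run step 2 once, accumulating the integer $\Sigma$. This fits in $S$ bits, and $J=O(N/S)$. Return the exact solution if collection finishes, and return $\mathbf w=0$ otherwise. In the latter case $\mathcal R\le\sigma^2$. Theorem 2(ii) gives the claim once $T\ge16NJ$.

(iii) Part (ii) shows that $O(N^2/S+N\log(\sigma^2/\epsilon))$ samples suffice. If $\sigma^2/\epsilon$ is the smaller term in the minimum, then it is $O(N^2)$. The sample mean with $\lceil\sigma^2/\epsilon\rceil$ samples then fits in $S$ bits.

Conversely, suppose that $\mathcal E(N,S,T)\le\epsilon$. The lower bound in (ii) gives

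$$T\ge(N-1)\log\frac{\sigma^2}{N\epsilon}\ge\frac N2. \tag{18}$$

Hence $T+N\le3T$. Theorem 1 now implies that either $T\ge\sigma^2/(6\epsilon)$ or $T\ge N^2/(CS)$. In the second case, (18) and $N\log N\le N^2/S$ give

$$T\ge\frac1C\Big(\frac{N^2}S+N\log\frac{\sigma^2}\epsilon\Big).$$

This proves (iii). ∎
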